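# A Short Proof of a Corrected Recovery Bound for k-bit Hamming Compressed Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the main guarantee for k-bit Hamming compressed sensing (HCS), Zhou and Tao's bound on the probability of decoding a signal coordinate into the wrong bin. The bound is false as printed. For a fixed unit signal and Gaussian measurements, we prove the corrected bound $\exp[-(\sqrt m\,\tau/2-1)_+^2]$. Here $m$ is the number of measurements, and $\tau$ is the $\ell_2$ margin of the expected histogram against all wrong references. The proof conditions on failure and applies one triangle inequality. It needs only orthogonality, the chain rule for relative entropy and Pinsker's inequality. It covers every quantizer resolution and keeps the $\mathcal O(\log n)$ measurement count when the margins are bounded below by a positive constant. Examples show that none of the corrections can be dropped and that the constant $1/2$ is best possible.**

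## I. Introduction

Compressed sensing (CS) [1][2] reconstructs a sparse signal $x\in\mathbb R^n$ from a few linear measurements $y=\Phi x$. A digital device keeps only finitely many bits of each measurement, and 1-bit CS [3] keeps only the sign. HCS [4][5] quantizes the output as well, asking only for the bin of each coordinate $x_j$. The k-bit decoder of Zhou and Tao [5] estimates a histogram $h^{x_j}$ attached to $x_j$ and returns the nearest of $d$ references $h^{c_1},\dots,h^{c_d}$.

Their main result [5, Theorem 3] asserts that if $x_j$ lies in bin $l$, then the error probability satisfies

$$P_e\le\max_\pm e^{-(\sqrt m\,t_\pm-1)^2},\qquad t_\pm=\|h^{c_{l\pm1}}-h^{x_j}\|-\|h^{c_l}-h^{x_j}\|. \tag{1}$$

Norms without a subscript are Euclidean, and logarithms are natural. The argument outlined in [5] combines a reduction to adjacent references with histogram concentration, which is drawn from Boucheron's and Talagrand's inequalities through [6].

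**Statement (1) is false, so we do not prove it literally.** The margin has to be halved, has to involve all wrong references, and has to account for the bias caused by quantizing $y$. The exponent also needs a positive part. We prove the statement so corrected, for the same decoder and with no added hypothesis.

The shortest other route we know combines McDiarmid's inequality [7] with a variance computation, as in [8, Lemma S7.3] for signed histograms. It gives the same tail estimate for the histogram, and we do not claim that estimate as new. Written out, that route builds the Doob martingale of the norm, bounds the ranges of its increments, iterates Hoeffding's lemma and optimizes a Chernoff bound.

We work instead with the histogram itself, conditioned on failure. The conditioning idea is due to Csiszár [9] and Marton [10], who combined it with Pinsker's inequality; see also [11]. Splitting a sum into a martingale and a drift controlled by entropy is a discrete form of Föllmer's drift argument, as used by Lehec [12].

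This paper gives 1) a proof of the corrected bound that uses no concentration theorem, moment generating function, coupling or reduction to neighbors; 2) an explicit estimate of the quantization bias for Gaussian rows and $|x_j|<1$; 3) examples that refute (1) and show why each correction is needed.

## II. The Three Quantizers

Fix a unit vector $x\in\mathbb R^n$, $n\ge2$. The $m$ rows of $\Phi$ are independent standard Gaussian vectors, or all such vectors normalized to unit length. Following [5], we use three partitions into intervals:

- $k$ cells for the measurements $y_i$;
- $b$ bins $[s_a,s_{a+1})$ for the histograms;
- $d\ge2$ bins $[p_l,p_{l+1})$ for the signal, one of which contains each $x_j$.

The main theorem does not require any of them to be uniform. All histograms lie in the compact convex set

$$K=\Big\{z\in\mathbb R^b: z_a\ge0,\ \textstyle\sum_a z_a\le1\Big\}.$$

Points of $K$ have nonnegative inner products, so

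$$\|z\|\le1,\qquad \|z-z'\|\le\sqrt2\qquad(z,z'\in K). \tag{2}$$

## III. Law of the Projection Ratio

For completeness we recall [5, Theorem 1], which identifies the histograms. The proof is the classical description of the Cauchy law by a uniform angle.

**Theorem 1. (Projection ratio)** *For a row $\phi$ of $\Phi$, the ratio $r_j=\langle x,\phi\rangle/\phi_j$ has the Cauchy law $\mathfrak C\big(x_j,\sqrt{1-x_j^2}\big)$, read as a point mass if $|x_j|=1$.*

*Proof:* Write $x=x_je_j+\sqrt{1-x_j^2}\,v$ with $v$ a unit vector orthogonal to $e_j$. By rotation invariance, the polar angle $\psi$ of $(\phi_j,\langle v,\phi\rangle)$ is uniform. Hence $\tan\psi$ is standard Cauchy, and $r_j=x_j+\sqrt{1-x_j^2}\tan\psi$. ■

We write $h^c\in K$ for the vector of masses that $\mathfrak C(c,\sqrt{1-c^2})$ gives to the $b$ bins.

## IV. Recovery by Nearest Neighbor Search

Fix a coordinate $j$, and let $l$ be the bin of $x_j$. Dividing the cell of $y_i$ by $\Phi_{ij}$ gives an interval containing the sample $y_i/\Phi_{ij}$ of $r_j$. The estimator of [5] spreads a unit mass evenly over this interval.

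**Definition 1. (Votes)** *The vote $Z_i\in K$ lists the fractions of this interval that fall in the $b$ bins. The estimated histogram, its mean and its bias are*

$$\hat h=\frac1m\sum_{i=1}^mZ_i,\qquad \mu=\mathbb EZ_1,\qquad \beta_j=\|\mu-h^{x_j}\|.$$

A measurement outside the quantizer's range is assigned to the nearest cell. For unquantized measurements, $Z_i$ is the vector of bin indicators of $y_i/\Phi_{ij}$, and $\beta_j=0$ by Theorem 1. In both cases the votes are i.i.d.

The decoder returns the index of a reference nearest to $\hat h$, with ties broken arbitrarily. In [5], $c_1=p_1$, and each subsequent reference is chosen so that the histogram of a signal boundary is equidistant from the references of the two bins meeting there. Our proof allows any references.

**Definition 2. (Margin)** *For $v\in\mathbb R^b$, let*

$$M(v)=\min_{l'\ne l}\|h^{c_{l'}}-v\|-\|h^{c_l}-v\|,$$

*and set $t_j=M(h^{x_j})$ and $\tau_j=M(\mu)$.*

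The function $M$ is 2-Lipschitz, and a decoding error implies $M(\hat h)\le0$. If there is no bias and the nearest wrong reference is adjacent to $l$, then $\tau_j=t_j=\min_\pm t_\pm$, the margin used in [5].

## V. Recovery Error Bound

We use two textbook facts about the relative entropy $\mathrm{KL}$ [13].

*Chain rule.* Let $Q$ be a law of $(Z_1,\dots,Z_m)$, and let $Q_i$ be the conditional law of $Z_i$ given $Z_1,\dots,Z_{i-1}$. Then

$$\mathrm{KL}(Q\|P^{\otimes m})=\sum_i\mathbb E_Q\mathrm{KL}(Q_i\|P).$$

This follows by factoring the density and taking logarithms.

*Pinsker's inequality.* If $\delta=\sup_A|R(A)-P(A)|$, then $2\delta^2\le\mathrm{KL}(R\|P)$. Indeed, Jensen's inequality on $A$ and its complement reduces this to Bernoulli laws with parameters $r$ and $p$. Their divergence and its $r$-derivative vanish at $r=p$, and its second derivative is $1/(r(1-r))\ge4$.

For laws on $K$ we can write $R-P=\delta(P'-P'')$, where $P'$ and $P''$ are probability laws on $K$. Their means lie in $K$, so (2) gives

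$$\|\operatorname{mean}(R)-\operatorname{mean}(P)\|^2\le2\delta^2\le\mathrm{KL}(R\|P). \tag{3}$$

**Theorem 2. (Corrected recovery bound)** *In the setting of Sections II and IV, for all $m,k,b,d$ and all references, the probability of decoding $x_j$ into a wrong bin satisfies*

$$P_e\le\exp\Big[-\Big(\tfrac12\sqrt m\,\tau_j-1\Big)_+^2\Big], \tag{4}$$

*where $u_+=\max(u,0)$. Moreover, $\tau_j\ge t_j-2\beta_j$.*

*Proof:* The last assertion holds because $M$ is 2-Lipschitz. For the same reason, every error lies in the event

$$F=\{\|\hat h-\mu\|\ge\tau_j/2\}.$$

Let $\varepsilon=\Pr(F)$, which we may assume positive. Let $P$ be the law of one vote and $Q$ the joint law of the votes given $F$. Define $Q_i$ as above, and let $\nu_i$ be its mean. Since $Q(F)=1$,

$$\frac{m\tau_j}{2}\le\mathbb E_Q\Big\|\sum_i(Z_i-\nu_i)\Big\|+\sum_i\mathbb E_Q\|\nu_i-\mu\|. \tag{5}$$

Under $Q$, each $Z_i-\nu_i$ has mean zero given the earlier votes. These differences are therefore orthogonal, and

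$$\mathbb E_Q\Big\|\sum_i(Z_i-\nu_i)\Big\|^2=\sum_i\mathbb E_Q\big(\|Z_i\|^2-\|\nu_i\|^2\big)\le m.$$

The density of $Q$ with respect to $P^{\otimes m}$ is $\mathbf 1_F/\varepsilon$. By (3) and the chain rule,

$$\sum_i\mathbb E_Q\|\nu_i-\mu\|^2\le\mathrm{KL}(Q\|P^{\otimes m})=\log\frac1\varepsilon.$$

Applying Cauchy–Schwarz to both terms of (5) yields

$$\frac{m\tau_j}{2}\le\sqrt m+\sqrt{m\log(1/\varepsilon)}.$$

Solving for $\varepsilon\ge P_e$ gives (4). ■

**Corollary 1. (Number of measurements)** *Suppose $\tau=\min_j\tau_j>0$ and $0<\eta<1$. All $n$ coordinates of the fixed signal $x$ are decoded correctly with probability at least $1-\eta$ if*

$$m\ge\frac4{\tau^2}\Big(\sqrt{\log\frac n\eta}+1\Big)^2. \tag{6}$$

*Proof:* By (4), each coordinate fails with probability at most $\eta/n$. Sum over $j$. ■

This completes the proof of the recovery guarantee. The next lemma is a supplement that makes its dependence on $k$ explicit.

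**Lemma 1. (Quantization bias)** *Suppose the rows are standard Gaussian and not normalized, $|x_j|<1$, and the $k$ cells divide $[-L,L)$ equally. Then*

$$\beta_j\le\frac{2L}{k\sqrt{\pi(1-x_j^2)}}+\sqrt2\,e^{-L^2/2}. \tag{7}$$

*Proof:* We compare $Z_1$ with the unquantized vote, whose mean is $h^{x_j}$. Since $y_1$ is standard Gaussian, (2) shows that measurements outside the range contribute at most $\sqrt2\Pr(|y_1|\ge L)\le\sqrt2e^{-L^2/2}$.

For the rest, condition on $\Phi_{1j}$. Then $y_1$ has a Gaussian density $f$ with variance $\sigma^2=1-x_j^2$. Let $\bar f$ be its average on each cell, and let $z(u)\in K$ be the unquantized vote when $y_1=u$. The contribution of the range to the difference of conditional means is $\int_{-L}^Lz(u)(\bar f-f)(u)\,du$. The positive and negative parts of $\bar f-f$ have equal mass there, so by (2) its norm is at most

$$\frac1{\sqrt2}\int_{-L}^L|\bar f-f|\le\frac1{\sqrt2}\cdot\frac{2L}k\int_{\mathbb R}|f'|=\frac{2L}{k\sigma\sqrt\pi}.$$

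Averaging over $\Phi_{1j}$ proves (7). ■

*Remark:* Taking $F=\{\|\hat h-\mu\|\ge(1+s)/\sqrt m\}$ in the proof of Theorem 2 gives $\Pr(F)\le e^{-s^2}$ for $s>0$. This implies both histogram inequalities of [5, Theorem 2].

*Remark:* The printed constants are valid if the differences between references are spread over many bins. Suppose $\sqrt m\,\tau_j\ge1$. Let $u_{l'}$ be the unit vector along $h^{c_{l'}}-h^{c_l}$, and put $\omega=\max_{l'\ne l}\|u_{l'}\|_\infty$.

The points at least as close to $h^{c_{l'}}$ as to $h^{c_l}$ form a half-space with normal $u_{l'}$, at distance at least $\tau_j/2$ from $\mu$. So an error forces $\langle u_{l'},\hat h-\mu\rangle\ge\tau_j/2$ for some $l'$. By Hoeffding's inequality [14], an average of $m$ independent variables in $[-\omega,\omega]$ exceeds its mean by $s>0$ or more with probability at most $e^{-ms^2/(2\omega^2)}$. Hence

$$P_e\le(d-1)e^{-m\tau_j^2/(8\omega^2)}.$$

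If $8\omega^2(1+\log(d-1))\le1$, this is at most $e^{-m\tau_j^2}\le e^{-(\sqrt m\,\tau_j-1)^2}$.

## VI. Counterexamples and Sharpness

The examples use uniform signal bins, the reference rule of [5], and the two histogram bins $(-\infty,0)$ and $[0,\infty)$. This is the case through which [5] includes 1-bit HCS. By Theorem 1,

$$h^c=(1-g(c),g(c)),\qquad g(c)=\frac12+\frac{\arcsin c}\pi,$$

so $\|h^c-h^{c'}\|=\sqrt2\,|g(c)-g(c')|$. In the first two examples, $0$ is an interior boundary of the measurement quantizer. Each vote then records the exact sign of the ratio, and $\beta_j=0$. For an end bin, (1) refers to its only neighbor.

### A. The factor 1/2

Take signal boundaries $-1,0,1$, so that $c_1=-1$ and $c_2=1$. The decoder is a majority vote. For $x=(1/\sqrt2,1/\sqrt2)$ we have $g(x_j)=3/4$ and $t_j=1/\sqrt2$. At $m=32$, (1) claims $P_e\le e^{-9}<1.3\times10^{-4}$. But an error occurs when exactly 15 ratios are positive, so

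$$P_e\ge\binom{32}{15}\frac{3^{15}}{4^{32}}>4\times10^{-4}.$$

With $\eta=2e^{-9}$, this also refutes [5, Corollary 1], which here is (6) without the factor 4.

The violation of (1) persists for finite bins $[-S,0)$ and $[0,S)$ with $S$ large. The references are unchanged, $t_j\to1/\sqrt2$, and all 32 votes are unchanged with probability tending to one.

Returning to the infinite bins, take any $x_j\in(0,1)$ and write $g=g(x_j)$. Then $4g(1-g)=1-t_j^2/2$. For odd $m$, the bound $\binom m{(m-1)/2}\ge2^m/(m+1)$ gives

$$P_e\ge\frac1{m+1}\sqrt{\frac{1-g}g}\,\Big(1-\frac{t_j^2}2\Big)^{m/2}.$$

The error exponent per measurement is thus at most $-\frac12\log(1-t_j^2/2)=t_j^2/4+\mathcal O(t_j^4)$. Taking $t_j$ small and then $m$ large rules out every general bound $\exp[-(\kappa\sqrt m\,\tau_j-C)_+^2]$ with $\kappa>1/2$ and $C$ constant.

The positive part is also needed. For $x_j=0$ and odd $m$, the margin is zero and $P_e=1/2>e^{-1}$.

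### B. Nonadjacent references

Take signal boundaries $-1,-\frac13,\frac13,1$. For distinct consecutive references, the rule of [5] reads $g(c_{i+1})=2g(p_{i+1})-g(c_i)$. It gives

$$g(c_1)=0,\qquad g(c_2)\approx0.784,\qquad g(c_3)\approx0.433.$$

Let $x_j=-1/2$, so that $l=1$ and $g(x_j)=1/3$. The first reference is strictly closer to $h^{x_j}$ than the second, so $t_+>0$ and the right side of (1) tends to zero. The third reference is closer than both, so $P_e\to1$ by the law of large numbers. This also refutes the reduction to neighbors in [5, Lemma 1].

### C. Measurement quantization

Keep these references and let $x_j=-\sqrt3/2$. Now $l=1$ and $g(x_j)=1/6<g(c_3)/2$, so $t_j>0$.

Quantize the measurements with $k=3$ equal cells on $[-3,3)$, using standard Gaussian rows. The middle cell has probability above $0.68$ and always produces the vote $(\frac12,\frac12)$. Hence $\mu=(1-\mu_2,\mu_2)$ with $\mu_2>0.34>g(c_3)/2$. The third reference is strictly closer to $\mu$ than the first, and again $P_e\to1$. A positive margin at $h^{x_j}$ therefore does not ensure recovery unless the bias is taken into account.
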